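\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Sharp Bounds Between Arimoto's Conditional R\'enyi Entropies:\\
A Short Proof, and a Correction for Small Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This study gives a short and self-contained proof of the sharp bounds of Sakai and Iwata on Arimoto's conditional R\'enyi entropy of order $\beta$ when that of another order $\alpha$ is fixed.
The proof covers all distinct $\alpha,\beta\in(0,\infty]$ with $\alpha+\beta\ge1/2$.
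It optimizes a linear combination of two norms over the probability simplex and averages the resulting inequality.
This range of orders contains every case of their bounds for a given finite alphabet size.
Their remaining bound, which allows countably infinite alphabets, was also stated for $\alpha+\beta<1/2$, where it is not always true.
We give a counterexample, and a supplementary argument determines exactly the pairs of orders for which that bound holds.
\end{abstract}

\section{Introduction}

The R\'enyi entropy \cite{renyi} and Arimoto's conditional version of it \cite{arimoto} measure uncertainty through the $\ell_\alpha$-norm $\|P\|_\alpha\coloneqq(\sum_xP(x)^\alpha)^{1/\alpha}$ of a distribution $P$.
For a discrete random variable (RV) $X$, an arbitrary RV $Y$, and $\alpha\in(0,1)\cup(1,\infty)$, they are
\begin{align}
H_\alpha(P)\coloneqq\frac{\alpha}{1-\alpha}\ln\|P\|_\alpha,
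\qquad
H_\alpha(X\mid Y)\coloneqq\frac{\alpha}{1-\alpha}\ln N_\alpha(X\mid Y),
\end{align}
where $N_\alpha(X\mid Y)\coloneqq\mathbb{E}[\|P_{X|Y}(\cdot\mid Y)\|_\alpha]$.
Order $1$ means Shannon's entropies.
At order $\infty$, the factor $\alpha/(1-\alpha)$ is read as $-1$ and $\|P\|_\infty$ is the largest mass of $P$.

A basic question is how the value of $H_\alpha(X\mid Y)$ restricts $H_\beta(X\mid Y)$.
For the orders $1$ and $\infty$, the answer consists of Fano's inequality \cite{fano} and its reverse, due to Kovalevsky \cite{kovalevsky} and Tebbe and Dwyer \cite{tebbe}.
Sason and Verd\'u \cite{sason} replaced the order $1$ by a general order.
For binary $X$, closely related extremal properties of Gallager's function $E_0$ were proved by Guill\'en i F\`abregas, Land, and Martinez \cite{fabregas} and by Alsan \cite{alsan}.
The unconditional question was answered by Harremo\"es and Tops{\o}e \cite{topsoe} for the orders $1$ and $2$, and by Harremo\"es \cite{harremoes} in general (see also \cite{si2016}).

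Sakai and Iwata \cite[Theorems~5--8]{si} gave explicit sharp bounds for the conditional question, and theirs is the only proof in this generality known to us.
It imports two unconditional extremality theorems from \cite{si2016}.
It then computes the curvature of one norm as a function of another along two families of distributions, with cases according to the positions of the orders relative to $1$.
Finally, it constructs convex and concave envelopes of these curves.

In this study, we find the supporting lines of the feasible region directly.
A supporting line comes from an optimization over the simplex with \emph{no entropy constraint}, so the shape of an optimizer is found by moving mass between just two symbols.
The unconditional theorems are then unnecessary.
What remains is one lemma on a function of one variable, which serves both families.
A normalization of the norms removes the cases, and each supporting line gives at once the bound for $(\alpha,\beta)$ and the bound for $(\beta,\alpha)$.
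Only calculus and the inequalities of Minkowski and Jensen are used.

Several ingredients are known.
Supporting lines were used for conditional entropies by Witsenhausen and Wyner \cite{ww}, and for Arimoto's entropy by Hsu \emph{et al.}\ \cite{hsu}.
The normalization is the $R$-norm entropy \cite{arimoto71,boekee}.
Optimizers with all positive masses but one equal are familiar from \cite{topsoe,harremoes,si2016} and from C\^{\i}rtoaje's equal variable method \cite{cirtoaje}.
The extremal pairs of RVs and the auxiliary function $g$ below come from \cite{si}, as does the idea of examining $g''$.
No result of these papers is assumed.

For distinct orders $\alpha,\beta\in(0,\infty]$, the results are arranged as follows:
\begin{itemize}
\item
Section~\ref{sect:v} treats $|\supp(P_X)|\le n<\infty$.
Theorem~\ref{th:ST} gives the sharp bound for $\alpha+\beta\ge1/2$, and contains \cite[Theorems~5--7]{si} in full.
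\item
Section~\ref{sect:u} treats countable alphabets with $H_\alpha(X\mid Y)<\infty$.
\begin{itemize}
\item Theorem~\ref{th:UV} proves the bound of \cite[Theorem~8]{si} for $\alpha+\beta\ge1/2$.
\item Fact~\ref{fact:counter} shows that \cite[Theorem~8]{si} is false for $(\alpha,\beta)=(1/8,1/4)$.
\item Theorem~\ref{th:small} decides each pair with $\alpha+\beta<1/2$. Thus \cite[Theorem~8]{si} is proved for every pair of orders for which it is true.
\end{itemize}
\end{itemize}
Sections~\ref{sect:q} and~\ref{sect:uncond} prepare the proofs, and Section~\ref{sect:appl} returns to Fano's inequality.
The Appendix is needed only for Theorem~\ref{th:small}.

\section{Extremal Distributions $\bq_m(\cdot)$ and Their Properties}
\label{sect:q}

We work with the normalized norms
\begin{align}
K_\alpha(P)\coloneqq\frac{\alpha}{1-\alpha}\big(\|P\|_\alpha-1\big),
\qquad
K_1(P)\coloneqq H_1(P),
\qquad
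K_\infty(P)\coloneqq1-\|P\|_\infty,
\end{align}
and their averages $K_\alpha(X\mid Y)\coloneqq\mathbb{E}[K_\alpha(P_{X|Y}(\cdot\mid Y))]$.
For every $\alpha\in(0,\infty]$, we have
\begin{align}
K_\alpha(X\mid Y)=\int_1^{\exp H_\alpha(X\mid Y)}t^{1/\alpha-2}\dd t .
\label{eq:KH}
\end{align}
Hence comparing two values of $H_\alpha$ is the same as comparing the values of $K_\alpha$.
If $\alpha<\infty$ and $a,b>0$ are two masses of a finitely supported $P$, then moving mass from $a$ to $b$ changes $K_\alpha$ at the rate
\begin{align}
-\alpha\,\|P\|_\alpha^{1-\alpha}\int_a^bt^{\alpha-2}\dd t .
\label{eq:rate}
\end{align}
This follows by differentiation, and holds also for $\alpha=1$.

Let $\bu_n$ be the uniform distribution on $n$ symbols.
For an integer $m\ge1$ and $z\in[0,\infty]$, define
\begin{align}
\bq_m(z)\coloneqq\frac{1}{z+m}\,(z,\underbrace{1,\dots,1}_{m}),
\end{align}
where $\bq_m(\infty)$ is a point mass.
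The arc $0\le z\le1$ joins $\bu_m$ to $\bu_{m+1}$.
With $n=m+1$ and $p=z/(z+m)$, the arc $1\le z\le\infty$ consists of the distributions
\begin{align}
\bv_n(p)\coloneqq\Big(p,\frac{1-p}{n-1},\dots,\frac{1-p}{n-1}\Big),\qquad 1/n\le p\le1 .
\end{align}

Fix $m$, and write $k_\alpha(z)\coloneqq K_\alpha(\bq_m(z))$ for $\alpha<\infty$.
By \eqref{eq:rate},
\begin{align}
k_\alpha'(z)=-\frac{\alpha\,m\,D_\alpha(z)}{(z+m)^2},
\qquad
D_\alpha(z)\coloneqq(z^\alpha+m)^{1/\alpha-1}I_\alpha(z),
\qquad
I_\alpha(z)\coloneqq\int_1^zt^{\alpha-2}\dd t .
\end{align}
Thus $k_\alpha'>0$ on $(0,1)$ and $k_\alpha'<0$ on $(1,\infty)$.
For orders $0<r<s<\infty$, the slope of the curve $(k_r,k_s)$ is
\begin{align}
\sigma(z)\coloneqq\frac{k_s'(z)}{k_r'(z)}=\frac{s\,D_s(z)}{r\,D_r(z)},
\qquad
\sigma(1)\coloneqq\frac sr\,(m+1)^{1/s-1/r}.
\label{def:sigma}
\end{align}
It is positive and smooth on $(0,\infty)$, because $D_r$ and $D_s$ have simple zeros at $1$.
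The following lemma is the source of the condition $r+s\ge1/2$.

\begin{lemma}
\label{lem:slope}
Let $0<r<s<\infty$ and $r+s\ge1/2$.
There is $\zeta\in[1,\infty]$ such that $\sigma$ strictly increases on $(0,\zeta)$ and strictly decreases on $(\zeta,\infty)$.
Moreover, $\zeta=1$ if and only if $m=1$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:slope}]
The identities $(1-\alpha)zI_\alpha=z-z^\alpha$ and $z^{1-\alpha}I_\alpha=\int_1^zt^{-\alpha}\dd t$ give
\begin{gather}
\frac{D_\alpha'}{D_\alpha}
=\frac{(1-\alpha)z^{\alpha-1}}{z^\alpha+m}+\frac{z^{\alpha-2}}{I_\alpha}
=\frac{z+m}{z\,G_\alpha},
\\
G_\alpha(z)\coloneqq(z+mz^{1-\alpha})I_\alpha(z)=\int_1^z\big(zt^{\alpha-2}+mt^{-\alpha}\big)\dd t .
\label{def:G}
\end{gather}
For $z\ne1$ we have $G_rG_s>0$, so $\sigma'$ has the sign of $g\coloneqq G_r-G_s$.
Since $G_\alpha(1)=0$, $G_\alpha'(1)=m+1$, and $z^2G_\alpha''=\alpha(z^\alpha-mz^{1-\alpha})$, we get
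\begin{align}
g(1)=g'(1)=0,
\qquad
z^2g''(z)=m\,zA(1/z)-A(z),
\qquad
A(z)\coloneqq sz^s-rz^r .
\label{eq:g2}
\end{align}

Put $z_0\coloneqq(s/r)^{1/(s-r)}>1$, so that $A(z)>0$ exactly when $z>1/z_0$.
Then $g''>0$ for $z\le1/z_0$, and $g''<0$ for $z\ge z_0$.
In between, $g''(\mathrm{e}^x)$ has the sign of $\ln m-\rho(x)$, where
\begin{align}
\rho(x)\coloneqq\ln A(\mathrm{e}^x)-\ln A(\mathrm{e}^{-x})-x,\qquad|x|<\ln z_0 .
\end{align}
This function runs from $-\infty$ to $\infty$, vanishes at $0$, and satisfies
\begin{align}
\rho'(x)=\varphi(x)+\varphi(-x)-1,
\qquad
\varphi(x)\coloneqq s+\frac{r(s-r)}{s\,\mathrm{e}^{(s-r)x}-r}.
\label{eq:rho}
\end{align}
Here $\varphi$ is strictly convex, since the second derivative of $1/(s\mathrm{e}^y-r)$ is $s\mathrm{e}^y(s\mathrm{e}^y+r)/(s\mathrm{e}^y-r)^3$.
Therefore
\begin{align}
\rho'(x)>2\varphi(0)-1=2(r+s)-1\ge0\qquad\text{for }x\ne0 .
\end{align}
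So $g''$ changes sign exactly once, from positive to negative, at a point $\eta\ge1$, and $\eta=1$ exactly when $m=1$.

Now use $g(1)=g'(1)=0$.
By convexity, $g>0$ on $(0,\eta]\setminus\{1\}$.
If $m=1$, concavity gives $g<0$ on $(1,\infty)$.
If $m\ge2$, then $g(\eta)>0$, and by concavity $g$ has at most one zero beyond $\eta$, after which it is negative.
\end{IEEEproof}

We next locate the tangent to the curve that passes through the point of $\bu_{m+1}$.

\begin{lemma}
\label{lem:tangent}
Under the assumptions of Lemma~\ref{lem:slope}, let
\begin{align}
\Delta(z)\coloneqq k_s(1)-k_s(z)-\sigma(z)\big(k_r(1)-k_r(z)\big).
\end{align}
There is a finite $z^*\ge\zeta$ such that $\Delta<0$ on $(1,z^*)$, $\Delta(z^*)=0$, and $\Delta>0$ on $(z^*,\infty)$.
Moreover, $z^*=1$ if and only if $m=1$.
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:tangent}]
We have $\Delta(1)=0$ and $\Delta'(z)=-\sigma'(z)(k_r(1)-k_r(z))$.
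So $\Delta$ strictly decreases on $(1,\zeta)$ and strictly increases afterwards, and it suffices to show $\Delta(\infty)>0$.
As $z\to\infty$, we have $k_\alpha(z)\to0$ and $D_\alpha(z)\sim\int_1^zt^{-\alpha}\dd t$.
If $r\le1$, then $\sigma(\infty)=0$ and $\Delta(\infty)=k_s(1)>0$.
If $r>1$, then $\sigma(\infty)=\frac{s(r-1)}{r(s-1)}$ and
$\Delta(\infty)=\frac{s}{s-1}\big((m+1)^{1/r-1}-(m+1)^{1/s-1}\big)>0$.
\end{IEEEproof}

\section{Sharp Linear Bounds on Unconditional Entropies}
\label{sect:uncond}

Let $\mathcal{P}_n$ be the simplex of distributions on $n\ge2$ symbols.
In this section, we optimize the continuous function
\begin{align}
L_\lambda(P)\coloneqq K_s(P)-\lambda K_r(P),\qquad\lambda>0 .
\end{align}

\begin{lemma}
\label{lem:shape}
Let $0<r<s<\infty$ and $\lambda>0$.
Up to permutations and zero masses,
\begin{itemize}
\item every maximizer of $L_\lambda$ on $\mathcal{P}_n$ is $\bq_m(z)$ for some $m<n$ and $z\in[0,1]$;
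\item every minimizer of $L_\lambda$ on $\mathcal{P}_n$ is $\bq_{n-1}(z)$ for some $z\in[1,\infty]$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:shape}]
Let $P$ be a maximizer or a minimizer.
Obtain $P_\varepsilon$ by replacing two of its masses $a\le b$ by $a-\varepsilon$ and $b+\varepsilon$.
While the new masses are positive, \eqref{eq:rate} gives
\begin{align}
\frac{\mathrm{d}}{\mathrm{d}\varepsilon}L_\lambda(P_\varepsilon)=\int_{a-\varepsilon}^{b+\varepsilon}\psi_{P_\varepsilon}(t)\dd t,
\qquad
\psi_Q(t)\coloneqq\lambda r\|Q\|_r^{1-r}t^{r-2}-s\|Q\|_s^{1-s}t^{s-2}.
\label{eq:move}
\end{align}
The function $\psi_Q$ is positive below a threshold $c(Q)>0$ and negative above it, and $c(Q)$ is continuous in $Q$.
Write $c=c(P)$.
\begin{enumerate}
\item[(i)]
If $0<a<b$, then \eqref{eq:move} vanishes at $\varepsilon=0$, so $a<c<b$.
Hence the positive masses take at most two values.
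\item[(ii)]
If $0<a=b<c$, then \eqref{eq:move} is positive for small $\varepsilon>0$, so $P$ is not a maximizer.
If $a=b>c$, it is negative, so $P$ is not a minimizer.
\item[(iii)]
If $0=a<b\le c$, then \eqref{eq:move} is positive for $\varepsilon<0$ near $0$, so $P$ is not a minimizer.
Indeed, the integrand is then positive on $(0,b/2]$, and its integral over $[b/2,b+\varepsilon]$ tends to $\int_{b/2}^b\psi_P(t)\dd t>0$.
\end{enumerate}
If a maximizer has two positive values, then the smaller occurs once by (i) and (ii).
This is the first assertion.

A minimizer has at most one mass above $c$, again by (i) and (ii).
Unless it is a point mass, it therefore has a mass in $(0,c]$, and so has no zero mass by (iii).
By (i), it is then uniform or has two values, the larger occurring once.
\end{IEEEproof}

It remains to optimize along the arcs, where
\begin{align}
\frac{\mathrm{d}}{\mathrm{d}z}L_\lambda(\bq_m(z))=k_r'(z)\big(\sigma(z)-\lambda\big).
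\label{eq:arc}
\end{align}

\begin{proposition}
\label{prop:min}
Let $0<r<s<\infty$, $r+s\ge1/2$, and $m=n-1$.
For each $y\in[z^*,\infty)$, the distribution $\bq_m(y)$ minimizes $L_{\sigma(y)}$ on $\mathcal{P}_n$.
If $y=z^*$, then so does $\bu_n$.
\end{proposition}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:min}]
By Lemma~\ref{lem:shape}, we need only minimize $f(z)\coloneqq L_{\sigma(y)}(\bq_m(z))$ on $[1,\infty]$.
Since $y\ge\zeta$, Lemma~\ref{lem:slope} and \eqref{eq:arc} show that $f$ increases beyond $y$, and that on $[1,y]$ it decreases after a possible initial increase.
So the minimum is attained at $1$ or at $y$.
Finally, $f(1)-f(y)=\Delta(y)\ge0$, with equality for $y=z^*$.
\end{IEEEproof}

\begin{proposition}
\label{prop:max}
Let $0<r<s\le\infty$ and $r+s\ge1/2$.
For an integer $j\ge1$, put
\begin{align}
\lambda_j\coloneqq\int_j^{j+1}t^{1/s-2}\dd t\bigg/\int_j^{j+1}t^{1/r-2}\dd t .
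\end{align}
Then every distribution $P$ on a countable alphabet satisfies
\begin{align}
K_s(P)\le\lambda_jK_r(P)+L_{\lambda_j}(\bu_j),
\label{eq:linear}
\end{align}
with equality for $P=\bu_j$ and $P=\bu_{j+1}$.
\end{proposition}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:max}]
First let $s<\infty$ and $P\in\mathcal{P}_n$.
On $(0,1)$, we have $k_r'>0$ and $\sigma$ increases, so \eqref{eq:arc} shows that
\begin{align}
\text{for all $m\ge1$ and $\lambda>0$, the maximum of $L_\lambda(\bq_m(z))$ over $z\in[0,1]$ is attained at an endpoint.}
\label{eq:endpoint}
\end{align}
By Lemma~\ref{lem:shape}, some $\bu_i$ therefore maximizes $L_{\lambda_j}$ on $\mathcal{P}_n$.
By \eqref{eq:KH},
\begin{align}
L_{\lambda_j}(\bu_i)=\int_1^it^{1/r-2}\big(t^{1/s-1/r}-\lambda_j\big)\dd t .
\end{align}
The bracket decreases in $t$, and the integral over $[j,j+1]$ is zero.
So among all integers $i\ge1$, the largest value occurs at both $j$ and $j+1$.
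This proves the assertion for $s<\infty$ and finite support.

Letting $s\to\infty$ gives the case $s=\infty$.
For infinite support, condition $P$ on its first $n$ symbols and let $n\to\infty$.
Each $K_\alpha$ then converges to $K_\alpha(P)\in[0,\infty]$.
\end{IEEEproof}

\section{Sharp Bounds on Arimoto's Conditional R\'enyi Entropy}

Throughout this section, $\alpha,\beta\in(0,\infty]$ are distinct, $r\coloneqq\min\{\alpha,\beta\}$, and $s\coloneqq\max\{\alpha,\beta\}$.
Each bound is the entropy of order $\beta$ of an admissible pair of RVs whose entropy of order $\alpha$ equals $H_\alpha(X\mid Y)$.
Such a bound is automatically sharp.

\subsection{Bounds Established from the Distributions $\bv_n(\cdot)$}
\label{sect:v}

Let $n\ge2$ and $r+s\ge1/2$.
If $s<\infty$, put $p^*\coloneqq z^*/(z^*+n-1)$, with $z^*$ from Lemma~\ref{lem:tangent} for $m=n-1$.
If $s=\infty$, put $p^*\coloneqq1/n$.

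\begin{definition}
\label{def:ST}
Given $(X,Y)$ with $|\supp(P_X)|\le n$, choose $(S,T)$ of the following form so that $H_\alpha(S\mid T)=H_\alpha(X\mid Y)$:
\begin{itemize}
\item if $H_\alpha(X\mid Y)\le H_\alpha(\bv_n(p^*))$, then $T$ is constant and $S\sim\bv_n(p)$ with $p\in[p^*,1]$;
\item otherwise, $T$ is a Bernoulli RV, and the two conditional distributions of $S$ are $\bu_n$ and $\bv_n(p^*)$.
\end{itemize}
\end{definition}

Since $0\le H_\alpha(X\mid Y)\le\ln n$, continuity and strict monotonicity determine $p$ in the first case and $P_T$ in the second.

\begin{theorem}
\label{th:ST}
Let $|\supp(P_X)|\le n$ with $2\le n<\infty$, and let $Y$ be arbitrary.
For distinct $\alpha,\beta\in(0,\infty]$ with $\alpha+\beta\ge1/2$,
\begin{align}
H_\beta(X\mid Y)&\ge H_\beta(S\mid T)\qquad\text{if }\alpha<\beta,\\
H_\beta(X\mid Y)&\le H_\beta(S\mid T)\qquad\text{if }\beta<\alpha .
\end{align}
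\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:ST}]
If $H_\alpha(X\mid Y)=0$, then $P_{X|Y}(\cdot\mid Y)$ is almost surely a point mass, and both sides vanish.
Assume otherwise, and let $s<\infty$.
By Proposition~\ref{prop:min}, all conditional distributions of $S$ minimize one and the same $L_\lambda$ on $\mathcal{P}_n$, with $\lambda>0$.
Averaging over $Y$ and $T$ gives
\begin{align}
K_s(X\mid Y)-K_s(S\mid T)\ge\lambda\big(K_r(X\mid Y)-K_r(S\mid T)\big).
\end{align}
The right side vanishes if $\alpha=r$, and the left side vanishes if $\alpha=s$.
Both assertions follow from \eqref{eq:KH}.

For $s=\infty$, the usual symmetrization proof of Fano's inequality applies.
The function $K_r$ is symmetric and concave; for $r\ne1$, concavity is Minkowski's inequality or its reverse.
Averaging $P$ over the permutations that fix the position of a largest mass gives $K_r(P)\le K_r(\bv_n(\|P\|_\infty))$.
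As $\bv_n(\cdot)$ is affine, Jensen's inequality yields
\begin{align}
K_r(X\mid Y)\le K_r(\bv_n(p_1)),\qquad p_1\coloneqq N_\infty(X\mid Y).
\end{align}
Here $T$ is constant and $S\sim\bv_n(p)$.
If $\alpha=\infty$, then $p=p_1$, and this is the assertion.
If $\alpha=r$, the left side equals $K_r(\bv_n(p))$.
Hence $p\ge p_1$, and $H_\infty(X\mid Y)=-\ln p_1\ge-\ln p=H_\infty(S\mid T)$.
\end{IEEEproof}

If $s=\infty$ or $n=2$, then $p^*=1/n$, and Theorem~\ref{th:ST} gives \cite[Theorems~5 and~6]{si}, including the case $\alpha=1$, $\beta<1/2$ of the latter.
If $n\ge3$ and $r,s\notin\{1,\infty\}$, then $K_r$ and $K_s$ are affine in the norms, so $\Delta=0$ is the tangency equation that defines $p^*$ in \cite{si}.
Thus $(S,T)$ is the pair of \cite[Definition~1]{si}, and we obtain \cite[Theorem~7]{si}, which assumes that both orders are at least $1/2$.

\subsection{Bounds Established from Uniform Distributions}
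\label{sect:u}

\begin{definition}
\label{def:UV}
Given $(X,Y)$ with $H_\alpha(X\mid Y)<\infty$, let $j\coloneqq\lfloor\exp H_\alpha(X\mid Y)\rfloor$.
Let $V$ be a Bernoulli RV, let the two conditional distributions of $U$ be $\bu_j$ and $\bu_{j+1}$, and choose $P_V$ so that $H_\alpha(U\mid V)=H_\alpha(X\mid Y)$.
\end{definition}

This is the pair of \cite[Definition~2]{si}, with $\alpha=1$ now allowed.%
\footnote{The definition printed there has the reciprocal of the intended exponent in the formula for the integer, and interchanges the two weights. We follow the version used in the calculations and corollaries of \cite{si}.}

\begin{theorem}
\label{th:UV}
Let $X$ take values in a countable alphabet, and let $Y$ be arbitrary.
For distinct $\alpha,\beta\in(0,\infty]$ with $\alpha+\beta\ge1/2$ and $H_\alpha(X\mid Y)<\infty$,
\begin{align}
H_\beta(X\mid Y)&\le H_\beta(U\mid V)\qquad\text{if }\alpha<\beta,
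\label{eq:UV1}\\
H_\beta(X\mid Y)&\ge H_\beta(U\mid V)\qquad\text{if }\beta<\alpha .
\label{eq:UV2}
\end{align}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{th:UV}]
Average \eqref{eq:linear} over $Y$, and subtract the corresponding equality for $(U,V)$:
\begin{align}
K_s(X\mid Y)-K_s(U\mid V)\le\lambda_j\big(K_r(X\mid Y)-K_r(U\mid V)\big).
\label{eq:UVlinear}
\end{align}
The side of order $\alpha$ vanishes, and \eqref{eq:KH} gives the assertion.
\end{IEEEproof}

In \cite[Theorem~8]{si}, these inequalities are stated with no condition on $\alpha+\beta$.
Some condition is necessary.

\begin{fact}
\label{fact:counter}
Inequality \eqref{eq:UV1} fails for $(\alpha,\beta)=(1/8,1/4)$, $X\sim(256/257,\,1/257)$, and constant $Y$.
\end{fact}

Indeed, $N_{1/8}(X\mid Y)=3^8/257$ lies between $\|\bu_1\|_{1/8}=1$ and $\|\bu_2\|_{1/8}=128$.
So $j=1$, and $\bu_2$ has weight $6304/(127\cdot257)$.
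Since $\|\bu_2\|_{1/4}=8$,
\begin{align}
N_{1/4}(U\mid V)=1+\frac{7\cdot6304}{127\cdot257}<\frac{605}{257}<\frac{5^4}{257}=N_{1/4}(X\mid Y).
\end{align}
The error in \cite{si} lies in the first assertion of its Lemma~4, whose proof multiplies two inequalities although one of them is between negative numbers.
The exact range of validity is as follows.

\begin{theorem}
\label{th:small}
Let $\alpha,\beta>0$ be distinct with $\alpha+\beta<1/2$, and define
\begin{align}
\kappa(t)\coloneqq\frac{1-2^{1-1/t}}{1-t}.
\end{align}
The conclusion of Theorem~\ref{th:UV} holds for all $(X,Y)$ with $X$ discrete and $H_\alpha(X\mid Y)<\infty$ if and only if $\kappa(\min\{\alpha,\beta\})\ge\kappa(\max\{\alpha,\beta\})$.
\end{theorem}

The proof is given in the Appendix.

\section{Applications}
\label{sect:appl}

The minimum probability of error in guessing $X$ from $Y$ is $\varepsilon=K_\infty(X\mid Y)$.
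Put $j=\lfloor1/(1-\varepsilon)\rfloor$ and $\delta=(j+1)(1-j(1-\varepsilon))$.
For every $\beta\in(0,\infty)$, Theorems~\ref{th:ST} and~\ref{th:UV} with $\alpha=\infty$ read
\begin{align}
(1-\delta)K_\beta(\bu_j)+\delta K_\beta(\bu_{j+1})\le K_\beta(X\mid Y)\le K_\beta(\bv_n(1-\varepsilon)),
\end{align}
where the upper bound assumes $|\supp(P_X)|\le n$.
These are the R\'enyi versions of Fano's inequality and of its reverse \cite{sason,si}.
Every corollary in \cite[Section~V]{si} involves either the order $\infty$ or the pair of orders $\{1/2,2\}$, so Fact~\ref{fact:counter} affects none of them.

\appendices
\section{Proof of Theorem~\ref{th:small}}

Let $r<s$ be the two orders, and put $\gamma\coloneqq r+s<1/2$.
The proof of Lemma~\ref{lem:slope}, up to and including the convexity of $\varphi$, did not use the assumption on $r+s$, and we keep its notation.
For $m=1$, let $f(z)\coloneqq L_{\lambda_1}(\bq_1(z))$, so that $f(0)=f(1)=0$.
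Since $K_t(\bu_2)=t\,2^{1/t-1}\kappa(t)$, \eqref{def:sigma} gives
\begin{align}
\lambda_1=\frac{K_s(\bu_2)}{K_r(\bu_2)}=\sigma(1)\,\frac{\kappa(s)}{\kappa(r)} .
\label{eq:lambda1}
\end{align}

\begin{IEEEproof}[Proof of necessity]
If $\kappa(r)<\kappa(s)$, then $\sigma(1)<\lambda_1$, so \eqref{eq:arc} gives $f(z)>0$ for some $z<1$ near $1$.
For $X\sim\bq_1(z)$ and constant $Y$, we have $j=1$, and \eqref{eq:UVlinear} is strictly reversed.
Hence \eqref{eq:UV1} fails if $\alpha=r$, and \eqref{eq:UV2} fails if $\alpha=s$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of sufficiency]
Let $\kappa(r)\ge\kappa(s)$.
The proofs of Proposition~\ref{prop:max} and Theorem~\ref{th:UV} used $r+s\ge1/2$ only to obtain \eqref{eq:endpoint}, so it is enough to prove that statement.

\emph{Step 1: the arc $m=1$.}
By \eqref{eq:rho}, $\rho'$ is even and strictly convex, with $\rho'(0)=2\gamma-1<0$.
So on $(-\ln z_0,0)$, the function $\rho$ is concave, and is first negative and then positive.
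Thus $g$ is first convex and then strictly concave on $(0,1)$.
As $g(1)=g'(1)=0$, the set where $g<0$ in $(0,1)$ is an interval ending at $1$.
Hence $\sigma$ decreases on $(0,1]$ after a possible initial increase.

By \eqref{eq:lambda1}, $\lambda_1\le\sigma(1)$, so the set where $\sigma\ge\lambda_1$ is also an interval ending at $1$.
By \eqref{eq:arc}, $f$ first decreases and then increases, whence $f\le0$.
For any $\lambda$, it follows that $L_\lambda(\bq_1(z))\le(\lambda_1-\lambda)k_r(z)$ on $[0,1]$, with equality at both endpoints.
The right side is monotone, which proves \eqref{eq:endpoint} for $m=1$.

\emph{Step 2: we have $\gamma\ge1/3$.}
Differentiation gives $(1-t)^2\kappa'(t)=1-h(1/t)$, where
\begin{align}
h(x)\coloneqq2^{1-x}\big(1+x(x-1)\ln2\big),
\qquad
h'(x)=2^{1-x}(x-1)(2-x\ln2)\ln2 .
\end{align}
As $h'<0$ for $x\ge3$, the derivative $\kappa'$ has at most one zero on $(0,1/3]$, and can change sign only from positive to negative.
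Moreover,
\begin{align}
\kappa(1/6)=\frac{93}{80}<\frac76=\kappa(1/4),
\qquad
\kappa(1/12)<\frac{12}{11}<\frac98=\kappa(1/3).
\end{align}
So for both $(a,b)=(1/6,1/4)$ and $(a,b)=(1/12,1/3)$, the function $\kappa$ strictly increases on $(0,a]$ and is at least $\kappa(a)$ on $[a,b]$.
If $\gamma<1/3$, then $r<a$ and $s\le b$ for one of these pairs.
This gives $\kappa(r)<\kappa(s)$, a contradiction.

\emph{Step 3: the arcs $m\ge2$.}
It suffices to show $g>0$ on $(0,1)$, since $\sigma$ then increases there and \eqref{eq:arc} gives \eqref{eq:endpoint}.
For $0<z<1$, \eqref{def:G} yields
\begin{align}
g(z)=\int_z^1\omega(t)\,(t^{-\gamma}-1)\,(m-zt^{\gamma-2})\dd t,
\qquad
\omega(t)\coloneqq\frac{t^{-s}-t^{-r}}{t^{-\gamma}-1}.
\end{align}
The weight $\omega$ is positive and increasing on $(0,1)$, because $\omega(\mathrm{e}^{-2x})=\sinh((s-r)x)/\sinh(\gamma x)$ and $y\coth y$ increases for $y>0$.
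The factor $m-zt^{\gamma-2}$ changes sign from negative to positive at a point $t_0\in(0,1)$.
Replacing $\omega(t)$ by $\omega(t_0)$ therefore cannot increase the integral, so
\begin{align}
g(z)\ge\omega(t_0)\,g_0(z),\qquad g_0\coloneqq G_0-G_\gamma,
\end{align}
where $G_0(z)=(m+1)(z-1)$ is given by \eqref{def:G} with $\alpha=0$.

Now $g_0''(z)=\gamma z^{\gamma-2}(mz^{1-2\gamma}-1)$, so $g_0$ is first concave and then strictly convex on $(0,1)$.
Since $g_0(1)=g_0'(1)=0$, it is positive on the convex part, including the inflection point.
By Step~2 and $m\ge2$,
\begin{align}
g_0(0^+)=\frac{(m+1)\gamma-1}{1-\gamma}\ge0,
\end{align}
so it is positive on the concave part as well.
Hence $g>0$ on $(0,1)$.
\end{IEEEproof}

\end{document}
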